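# Local Algorithms as Perfect Equilibria, Given One Visible Bit per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Collet, Fraigniaud and Penna proved that selfish nodes building a greedily constructible locally checkable labeling (LCL) have a trembling-hand perfect equilibrium, and asked how fast such equilibria are. We study this question for nodes that exchange arbitrary messages and may lie in all of them. We assume that each node knows the degrees, inputs and ports of its neighbors, displays one bit per round to all of them, and terminates by a handshake with each of them. Payoffs are discounted by time. There are no payments, no cryptography and no mediator.

In this game, every $T$-round LOCAL algorithm with inputs, messages and randomness of polynomial size is reproduced exactly by a symmetric trembling-hand perfect equilibrium in $T+O(\log^* n)$ rounds, provided that each node values every possible result of the algorithm within a constant factor of its best one. Thus, with identifiers and positive preferences over correct solutions, every LCL is solved in equilibrium within its deterministic complexity plus $O(\log^* n)$. For greedily constructible LCLs, such as MIS and $(\Delta+1)$-coloring in bounded degree, $O(\log^* n)$ rounds suffice with high probability even without identifiers. Among symmetric equilibria whose handshakes succeed at once, the additive $\log^* n$ is necessary for exact reproduction, and paths cannot be reliably 2-colored without the visible bit or without knowledge of the neighbors' degrees.

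## 1 Introduction

### 1.1 Context and Objective

Fast algorithms in the LOCAL model rely on nodes to relay information. A node that cares about its output has reasons to relay it falsely. It can misreport what lies behind it, and it can tell a different story to each neighbor. In a tree, the neighbors have no other route along which to compare these stories.

Collet, Fraigniaud and Penna [6] introduced games for the construction of LCLs [13]. Their nodes repeatedly propose labels, observe nearby proposals, and earn the value of the final local solution, discounted by time. They proved that a symmetric trembling-hand perfect equilibrium exists for every greedily constructible LCL. The theorem gives no bound on the running time. They left open the round complexity of equilibria, and the problem of characterizing efficient algorithms as equilibria.

Later constructions [8, 17] treat particular tasks and break symmetry by random contests between neighbors. For MIS this gives $O(\log n)$ rounds, whereas obedient nodes of bounded degree need only $\Theta(\log^* n)$. We address the following question.

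**The cost of selfishness in rounds.** Which local algorithms can be run by nodes that control all their messages and random choices, and how much slower do these algorithms become?

### 1.2 Our Results

We keep the discounted payoffs, the random choice of the network and the solution concept of [6], but we change the moves. Some change is needed to reach $O(\log^* n)$: anonymous nodes exchanging $O(1)$ bits per round need $\Omega(\sqrt{\log n})$ rounds to color a ring with high probability, even if they are obedient [10].

In our *communication game* (Section 2), the nodes talk for $\tau$ rounds and then output their labels. The game rests on three assumptions.

1. Both endpoints of a link know each other's degree, input and port number on that link.
2. In each round, a node displays one bit that all its neighbors see. They also see its output.
3. After the outputs, a link closes when both endpoints consent in the same step. A node terminates when all its links are closed.

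A play is *on time* if every link closes at the first attempt. All nodes then terminate in round $\tau+2$.

**Theorem 1.** *Let $\mathcal L$ be an LCL on graphs of bounded degree. Fix a discount factor $\delta\in(0,1)$, and preferences that are positive on good balls and zero on the others. Consider any distribution over networks with at most $n$ nodes.*

*(a) Suppose that the nodes have distinct $O(\log n)$-bit identifiers, and that a deterministic LOCAL algorithm solves $\mathcal L$ on these networks in $T$ rounds. Then, for some $\tau\le T+O(\log^* n)$, the communication game has a symmetric trembling-hand perfect equilibrium that is always on time and always correct.*

*(b) Suppose that the nodes are anonymous and that $\mathcal L$ is greedily constructible. Then, for some $\tau=O(\log^* n)$, the communication game has a symmetric trembling-hand perfect equilibrium that is always on time, and is correct with probability at least $1-1/n$.*

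For MIS and $(\Delta+1)$-coloring, the resulting $O(\log^* n)$ bound is optimal even for obedient nodes [11, 14]. An equilibrium that is always correct yields a deterministic algorithm, by fixing an action in each support. Part (a) therefore says that, from $\log^* n$ upward, the deterministic complexity of an LCL and the complexity of its always-correct perfect equilibria agree up to a constant factor.

The theorem comes from a general result that needs neither local checkability nor bounded degree. The *record* of a node consists of its initial knowledge, its random tape and the messages it receives.

**Theorem 2.** *Let $\mathcal A$ be a $T$-round LOCAL algorithm, deterministic or randomized, whose records fit in $\ell$ bits. Let $\delta\in(0,1)$. Suppose that every node values all labelings in $[0,R]$, and values at least $1$ those that $\mathcal A$ can produce. Then, for some*
$$\tau=T+O(\log^*\ell+\log 2R),$$
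*the communication game has a symmetric trembling-hand perfect equilibrium that is always on time and has, on every instance, exactly the output distribution of $\mathcal A$. The hidden constant is absolute.*

In the proof, each node sends its record to all its neighbors, and each neighbor checks the part that concerns their link. If all copies are equal, these checks establish that the node ran $\mathcal A$. Equality of the copies is reduced, in $O(\log^*\ell)$ rounds, to equality of a short string, which the node displays. A failed check postpones the handshake. Discounting makes this threat credible even under trembles.

Section 3 gives two limits for symmetric equilibria that are on time. The term $\log^*\ell$ in Theorem 2 is necessary (Proposition 1). Neither the visible bit nor the knowledge of degrees can be dropped (Proposition 2).

All our results concern deviations by a single node. They do not determine the running time of the original game of [6].

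### 1.3 Additional Related Work

The closest works are [8] and [17]. Hirvonen and Ranjbaran [8] design local mechanisms with payments. Their $\log^* n$-type bounds assume that a trusted layer runs the algorithm. When the agents run it, they identify relayed information as an obstruction, and use a slower randomized tie-breaking procedure. Salevemula and Pai [17] give MIS algorithms for nodes that wish to join the set, running in $O(\log n)$ rounds under additional assumptions. Both models differ from ours, and both make outputs visible to neighbors. Neither work gives a transformation of arbitrary algorithms when the agents control the execution.

Afek, Rafaeli and Sulamy [2] study equilibria of global protocols in 2-connected networks, and the power of a node that invents other nodes. Hutchcroft, Rospuskova and Tamuz [9] study private and locally public messages in pure coordination games.

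Several of our tools are known. Shneidman and Parkes [18] use neighbors to check the computation of a rational node, and PeerReview [7] replays logs with the help of signatures. Our shrinking fingerprints adapt the $\log^*$-round manual authentication protocol of Naor, Segev and Smith [15], extended to groups in [16]. In our use the sender is the adversary, and one complaint suffices. This is why the displayed string does not grow with the degree. The coins are jointly controlled lotteries [3], and restarting a punishment after any deviation is due to Abreu [1]. Proposition 1 uses a counting argument in the style of [11] and of round elimination [4]. Proposition 2 is inspired by Marks's determinacy method [12, 5].

## 2 LCL Games with Communication

### 2.1 Networks and LCL languages

An *instance* is a connected simple graph with between $2$ and $n$ nodes. Each node $v$ numbers its links by the ports $1,\dots,\deg(v)$ and has an input. The input may contain an identifier, and it is empty in anonymous networks. The *header* of a link consists of the degree, input and port number of each endpoint. Initially a node knows the headers of its links.

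Let $A$ be a finite set of labels, and let $\mathrm{ball}(v)$ be the ball of radius $t$ around $v$. An LCL of radius $t$, on graphs of maximum degree $\Delta\geq2$, is a set of labeled balls called *good*. A labeling is correct if all its balls are good.

### 2.2 The game

There are $n$ players. Chance draws an instance from a finitely supported distribution $\mathbf D$, and assigns distinct players to its nodes uniformly at random. Unassigned players do not move and earn zero. From now on, "instance" means an instance in the support of $\mathbf D$. All moves within a round are simultaneous.

- **Communication.** In rounds $1,\dots,\tau$, each node sends an arbitrary $\mu$-bit message on each link, seen only by the other endpoint. It also displays one bit, seen by all its neighbors.
- **Output.** In round $\tau+1$, each node irrevocably outputs a label, seen by its neighbors.
- **Closing.** In round $\tau+1+j$, called *step* $j\geq1$, each node answers yes or no on each of its open links, and the other endpoint sees the answer. A link closes when both answers are yes.

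As in the LOCAL model, bandwidth is free. The upper bounds take $\mu$ sufficiently large, and the lower bounds hold for every $\mu$.

The *value* $f_v\in[0,R]$ is a function of the instance, the node $v$ and the output labeling. The payoff of $v$ is
$$\pi_v=\delta^{\mathrm{time}_v}f_v,$$
where $\mathrm{time}_v$ is the last round in which a node of $\mathrm{ball}(v)$ terminates, and $\delta^\infty=0$. For an LCL, $f_v$ is the preference for the labeled ball of $v$, scaled so that its minimum over good balls is $1$. Then $R$ is a constant.

### 2.3 Equilibria

The *local history* of a node is everything it has seen and done. A strategy maps local histories to distributions over actions. A profile is *symmetric* if all players use the same strategy. As in [6, 19], a *perturbed game* imposes a positive minimum probability on every action. A *trembling-hand perfect equilibrium* is a limit, at every local history, of Nash equilibria of perturbed games whose minimum probabilities tend to zero.

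The positivity assumption in Theorem 1 cannot be removed. Suppose that joining an MIS has value $0$ and being covered has value $1$. In every perturbed game, staying out is then strictly better than joining, so nobody joins in a perfect equilibrium.

## 3 The limits of LCL games with communication

### 3.1 An additive $\log^* n$ cannot be avoided

**Proposition 1.** *There are a deterministic zero-round algorithm on $n$-node paths with identifiers, values in $\{1,2\}$, and a distribution $\mathbf D$ with the following property. If a symmetric Nash equilibrium is always on time and always produces the output of the algorithm, then $\tau=\Omega(\log^* n)$.*

**Proof.** The path begins with nodes $a,v,b$ and has fixed ports. The identifiers of $a$ and $b$ are $x$ and $n+y$, with $(x,y)$ uniform in $\{1,\dots,n\}^2$. The other identifiers are fixed in $\{2n+1,\dots,3n\}$. Node $v$ outputs $1$ if $x=y$, and all other outputs are $0$. The value of a node is one plus its output.

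Fix an equilibrium as in the statement. Node $v$ sees the whole local history of the leaf $a$. We assign a *type* to each such history, by backward induction.

- After $\tau$ rounds, the type is the set of labels $c$ such that, if $v$ outputs $c$, then $a$ surely answers yes in step 1.
- After $j<\tau$ rounds, each choice by $v$ of a displayed bit $s$ and a message to $a$ determines the set $X$ of types that may arise after the next round. The type is the set of all pairs $(s,X)$ so obtained.

The number $N_j$ of types after $j$ rounds satisfies $N_\tau\le4$ and $N_j\le 2^{2^{N_{j+1}+1}}$. Hence $\log^*N_0=O(\tau+1)$, and it suffices to show that $N_0\ge n$.

Otherwise, two identifiers $x\ne x'$ give initial histories of the same type. On the instance $(x',x)$, let $v$ deviate by running its equilibrium strategy as if the instance were $(x,x)$. It uses the real neighbor $b$ and an imaginary leaf with identifier $x$. It keeps the types of the real and imaginary leaves equal, as follows. When its imaginary move gives the pair $(s,X)$, it displays $s$ and sends to $a$ a message that gives the same pair. After the reply of $a$, it picks a possible imaginary reply leading to the same type.

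The imaginary play has positive probability in equilibrium on $(x,x)$. In it, $v$ therefore outputs $1$ and all links close at once. The final types are equal, so the real leaf also answers yes. Thus $v$ doubles its payoff on $(x',x)$, a contradiction. ∎

### 3.2 Visible bits and known degrees are both needed

Consider the 2-coloring of anonymous paths. A properly colored node has value $2$ with color 1, and value $1$ with color 2. Other nodes have some fixed value in $[0,1]$. If this value is positive, Theorem 2 applies after scaling, to an algorithm that draws random identifiers. It gives an equilibrium that is on time and correct with probability at least $1-1/n$.

**Proposition 2.** *Modify the game either by removing the displayed bits, or by hiding the degree of each node from its neighbors. There is a constant $c_0>0$ and, for all large $n$, a distribution $\mathbf D$ on paths with the following property. For all $\tau,\mu,\delta$, every symmetric Nash equilibrium is incorrect or not on time with probability at least $c_0$.*

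**Proof.** A path with $m\le n$ nodes has probability proportional to $2^{-m}$, and each inner node orders its ports independently at random. Suppose that, along a sequence with $n\to\infty$, there are equilibria that fail with probability $o(1)$. Divide all payoffs by $\delta^{\tau+2}$.

A strategy can be run on paths of any length. We may therefore compute with the untruncated law $\Pr[m]=2^{1-m}$, $m\ge2$. This changes expected sums over nodes by $O(n2^{-n})$. A player occupies each node with probability $1/n$. Hence, for any deviation, the expected sum over nodes of the gain from deviating alone at that node is at most $o(1)$.

An *arm* is a path of $L\geq1$ nodes, with $\Pr[L=k]=2^{-k}$ and random ports, attached to one further node, the *hub*. The nodes of the arm follow the equilibrium strategy. The expected number of inner nodes is $1$, and under the law obtained by summing over them, the two sides of an inner node are independent arms. Likewise, the rest of the path seen from an endpoint is an arm.

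Let $E_c$ be the following event: the hub outputs $c$, the arm and hub together are properly colored, and all links among them close in step 1. Let $p_c^i$ be the largest probability of $E_c$ that the hub can achieve, when it appears as a node of degree two using port $i$.

*First, $(1-p_1^1)(1-p_2^2)=o(1)$.* Consider an inner node in equilibrium. Let $X_k$ be the least achievable probability that $E_1$ fails on its first arm, given the transcript of that link after $k$ rounds. Define $Y_k$ likewise for $E_2$ on its second arm. Given the history of the hub, the two arms are independent, and the law of each depends only on its own transcript. For every move of the hub, $X_{k+1}$ and $Y_{k+1}$ are thus conditionally independent, with means at least $X_k$ and $Y_k$. So $X_kY_k$ is a submartingale, and both events fail with probability at least $(1-p_1^1)(1-p_2^2)$. In a correct play that is on time, one of them holds. The claim follows, since $\mathbb E[m\mathbf 1_{\rm failure}]=o(1)$ by Cauchy–Schwarz.

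*Second, $1-p_{3-c}^j\le4(1-p_c^i)$ for all $c,i,j$.* With probability $1/4$, an arm has at least two nodes and its first node $u$ uses port $j$ toward the second. The remainder is then an arm with hub $u$. A hub using port $j$ can simulate both $u$ and an optimal hub behind $u$. The event $E_c$ for the longer arm implies $E_{3-c}$ for the remainder.

Applying the second claim once or twice gives $p_1^1,p_1^2=1-o(1)$.

Without displayed bits, an inner node can run the two optimal strategies separately on its links and output 1. Summed over inner nodes, this earns $2-o(1)$ in expectation. In equilibrium they earn at most
$$\mathbb E\big[(m-2)+\lceil (m-2)/2\rceil\big]+o(1)=5/3+o(1).$$

With hidden degrees, an endpoint can pose as a hub using port 1. Summed over the two endpoints, this earns $4-o(1)$. In equilibrium they earn at most $7/2+o(1)$, because they are adjacent with probability $1/2$. Both cases are contradictory. ∎

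## 4 From algorithms to trembling-hand perfect equilibria

This section proves Theorem 2. We first obtain fair coins and a credible sanction, then reduce perfection to a comparison of payoffs, and finally construct the audit. A strategy is *$\eta$-constrained* if it gives every action probability at least $\eta$. The *$\eta$-perturbed* game allows only such strategies.

### 4.1 Coins

The *coin game* is the following variant of the game. Messages have $\mu-2\lambda$ bits and are called *texts*. After the moves of each communication round, Chance draws two independent uniform $\lambda$-bit *coins* for every link. One belongs to each endpoint, and both endpoints see both.

**Lemma 1.** *Suppose that symmetric Nash equilibria of the $\eta$-perturbed coin games converge to $\sigma$ along a sequence $\eta\to0$. Then the communication game has a symmetric trembling-hand perfect equilibrium with the same law of outputs and termination times as $\sigma$, on every instance.*

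**Proof.** Write the message from $v$ to $u$ as $(a_v,b_v,\text{text})$, with shares $a_v,b_v\in\{0,1\}^\lambda$. Let the coins of $v$ and $u$ be $a_v\oplus b_u$ and $a_u\oplus b_v$. Lift a strategy of the coin game by choosing fresh uniform shares, and using past shares only through the coins. The lift of an $\eta$-constrained strategy respects the minimum probability $\eta2^{-2\lambda\deg(v)}$ in communication rounds, and $\eta$ afterwards.

Let one player deviate within these constraints. Whatever shares it sends, the new coins are uniform, and independent of the past and of its current move. The shares it receives are determined by the coins and its own shares. Its own shares thus serve only as private randomization. By perfect recall, the deviation is equivalent to an $\eta$-constrained strategy of the coin game, so it is not profitable. The lifted profiles are therefore equilibria of perturbed games, and they converge to the lift of $\sigma$. ∎

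### 4.2 Credible delays

Suppose that, after the outputs, each link is classified as *clean* or *dirty* by a rule that both endpoints can evaluate. Fix an integer $D\ge1$.

The *closing rule* gives every open link a date. The initial date is $1$ for a clean link and $D+1$ for a dirty one. In step $j$, both endpoints answer yes exactly when the date is $j$. If either answers otherwise and the link stays open, its date becomes $j+D+1$. The *$\eta$-perturbed rule* plays each other action with probability $\eta$.

**Lemma 2.** *For all sufficiently small $\eta\ge0$, the $\eta$-perturbed closing rule is a best reply to itself among $\eta$-constrained strategies. This holds after every history, even for a player who knows the whole history.*

**Proof.** The outputs are fixed, so it suffices for $v$ to maximize $\mathbb E[\delta^J]$, where $J$ is the last closing step of a link with an endpoint in $\mathrm{ball}(v)$. Because of discounting, we need only consider deviations in a single step $j$, at which $v$ has an open link.

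At the start of step $j$, all dates lie in $[j,j+D]$. The probability of any tremble in steps $j,\dots,j+D$ is at most $\gamma=n(D+1)2^n\eta$. The prescribed action therefore earns at least $(1-\gamma)\delta^{j+D}$.

Any other action changes the answer on some link of $v$. Without trembles, this link stays open through step $j+D$. The action thus earns at most $\delta^{j+D+1}+\gamma\delta^j$. This is smaller as soon as $2\gamma<\delta^D(1-\delta)$. ∎

### 4.3 Completing a protocol into an equilibrium

The *truncated game* is the finite game obtained by stopping the coin game after the outputs. Its payoffs are
$$g_v=\begin{cases}f_v&\text{if all links with an endpoint in }\mathrm{ball}(v)\text{ are clean},\\ \delta^Df_v&\text{otherwise.}\end{cases}$$
These are the payoffs under the closing rule, divided by $\delta^{\tau+2}$.

Fix a pure strategy of this game, called *honest*, and a set $\mathcal B$ of local histories. A profile is *$\mathcal B$-honest* if every player takes the honest action at every history in $\mathcal B$.

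**Lemma 3.** *Suppose that, for every $\mathcal B$-honest profile of the truncated game and every $h\in\mathcal B$:*

1. *$h$ has positive probability;*
2. *given $h$, playing honestly from then on earns strictly more than any continuation that starts with another action.*

*Then the communication game has a symmetric trembling-hand perfect equilibrium whose outputs and termination times have, on every instance, the same law as under some $\mathcal B$-honest profile followed by the closing rule.*

**Proof.** Let $g^\eta$ be the normalized expected payoffs under the $\eta$-perturbed closing rule. Then $g^\eta\to g$ as $\eta\to0$.

Consider the $\eta$-constrained strategies of the truncated game that give probability exactly $\eta$ to each dishonest action at each history in $\mathcal B$. They form a compact convex set. Given such a strategy $\sigma$ and $h\notin\mathcal B$, consider the $\eta$-constrained distributions at $h$ that maximize the expected payoff $g^\eta$ of player 1, when all other choices of all players follow $\sigma$. This payoff is linear in the distribution at $h$ and continuous in $\sigma$. By Kakutani's theorem, some $\sigma^\eta$ is optimal in this sense at every $h\notin\mathcal B$. By symmetry, it is so for every player.

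Pass to a sequence $\eta\to0$ along which $\sigma^\eta\to\sigma^0$. The limit is $\mathcal B$-honest. Let $Q^\eta(h,a)$ be the best conditional payoff against $\sigma^\eta$ from playing $a$ at $h$, followed by any $\eta$-constrained continuation. For $h\in\mathcal B$, condition 1 and finiteness give $Q^\eta(h,a)\to Q^0(h,a)$. By condition 2, for small $\eta$, the honest action is the unique maximizer of $Q^\eta(h,\cdot)$ at every $h\in\mathcal B$.

Now use backward induction on the round. If $\sigma^\eta$ is an optimal continuation after $h$, then each action $a$ at $h$ earns exactly $Q^\eta(h,a)$. The choice at $h$ is then optimal too. For $h\notin\mathcal B$ this is the fixed point property. For $h\in\mathcal B$, the strategy puts the largest allowed weight on the best action.

So $\sigma^\eta$ is a best reply to itself. By Lemma 2, following it with the perturbed closing rule gives a Nash equilibrium of the $\eta$-perturbed coin game. Lemma 1 concludes the proof. ∎

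### 4.4 The audit

Fix $\varepsilon\in(0,1)$. Logarithms are in base two. We take the messages of $\mathcal A$ to have a fixed length, and extend $\mathcal A$ arbitrarily to records that cannot occur in its executions. A record lists a tape and, for each port, a header and the messages received. It is encoded injectively on $\ell_0=\ell$ bits.

Let $K=8\log(1/\varepsilon)+128$. As long as $\ell_{k-1}>K$, set
$$b_k=\lceil\log(\ell_{k-1}^2/\varepsilon)\rceil,\qquad \ell_k=2b_k.$$
Let $m$ be the first index with $\ell_m\le K$.

**Fact 1.** *We have $m=O(\log^*\ell)$ and $\sum_{k=1}^m1/\ell_{k-1}<1$.*

Indeed, $\ell_k\le(4\log\ell_{k-1}+2)+2\log(1/\varepsilon)$. Both terms are at most $\ell_{k-1}/4$, so the lengths at least halve, which bounds the sum. If the second term is the larger, then $\ell_k\le K$. Otherwise $\ell_k\le8\log\ell_{k-1}+4$. This bounds $m$.

For $y\in\{0,1\}^{\ell_{k-1}}$, let $P_y$ be the polynomial over $\mathrm{GF}(2^{b_k})$ whose coefficients are the bits of $y$. The *fingerprint* of $y$ at a field element $c$ is
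$$F_k(y,c)=(c,P_y(c))\in\{0,1\}^{\ell_k}.$$
For $y\ne y'$ and uniform $c$,
$$\Pr[P_y(c)=P_{y'}(c)]\le \ell_{k-1}2^{-b_k}\le\varepsilon/\ell_{k-1}.\tag{1}$$

The *main coin* of $v$ in a round is the coin that belongs to $v$ on its port 1, truncated to the length needed. All main coins are independent. We take $\lambda$ and $\mu$ large enough for the following strategy.

> **Algorithm 1: the honest strategy of node $v$.**
>
> 1. Wait one round. Take the main coin of that round as the tape.
> 2. Run $\mathcal A$ for $T$ rounds, reading each message from the beginning of the text received.
> 3. Send the record $y_0$ to every neighbor.
> 4. For $k=1,\dots,m$, send $y_k=F_k(y_{k-1},c_k)$ to every neighbor. Here $c_k$ is the main coin drawn at the end of the round in which $y_{k-1}$ was sent.
> 5. Display $y_m$, one bit per round.
> 6. Output the label computed by $\mathcal A$.
>
> All unused text bits and displayed bits are zero.

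The number of communication rounds is $\tau=T+2+m+\ell_m$.

Now let $v$ behave arbitrarily. Let $e$ be its link on port $i$, and let $y_0^e,\dots,y_m^e$ be the strings it sends on $e$ in lines 3 and 4. We say that $v$ *passes on $e$* if the following hold.

- **(T1)** The string $y_0^e$ encodes a record with $\deg(v)$ ports. Its entry for port $i$ contains the true header of $e$ and the messages really received on $e$. If $i=1$, its tape is the one prescribed in line 1.
- **(T2)** The messages sent by $v$ on $e$ in line 2, and the output of $v$, are those that $\mathcal A$ computes from $y_0^e$.
- **(T3)** For each $k$, we have $y_k^e=F_k(y_{k-1}^e,c)$ for some $c$. If $i=1$, then $c=c_k$.
- **(T4)** The string displayed in line 5 is $y_m^e$. The unused bits that $v$ displays or sends on $e$ are zero.

A link is *clean* if both endpoints pass on it, and *dirty* otherwise. The tests use only data seen by both endpoints. An honest node passes on all its links.

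**Lemma 4.** *Suppose that $v$ has been honest so far and now takes a dishonest action. Given any such history of the whole game, and for any continuation strategies of all players, $v$ passes on all its links with probability at most $\varepsilon$. If line 4 is omitted and $y_0$ is displayed in full, this probability is zero.*

**Proof.** Let $e_1$ be the link on port 1, and suppose that $v$ passes on all its links.

If $y_k^e=y_k^{e_1}$ for all $e$ and $k$, then (T1), applied to every port, shows that the common string $y_0$ is the true record. By (T2)–(T4), all actions of $v$ were then honest, which is false.

Hence there is a first $k$ with $y_k^e\ne y_k^{e_1}$ for some $e$. Choose such an $e$ with the least port. The pair $(k,e)$ is determined when these strings are sent, which is no earlier than the current round.

By (T4), $y_m^e=y_m^{e_1}$. If line 4 is omitted, this is already a contradiction. Otherwise, for some $j>k$,
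$$y_{j-1}^e\ne y_{j-1}^{e_1}\quad\text{and}\quad y_j^e=y_j^{e_1}.$$
By (T3) on $e_1$, the first component of $y_j^e$ is $c_j$. By (T3) on both links, the polynomials of the two distinct strings agree at $c_j$. But $c_j$ is drawn after $e$ and both strings have been determined. By (1) and Fact 1, this happens for some $j$ with probability at most $\sum_j\varepsilon/\ell_{j-1}\le\varepsilon$. ∎

The proof follows a single pair of links, so it needs no union bound over the neighbors. It also makes no assumption on how other nodes react to the deviation. This is what allows Lemma 3 to leave their reactions to a fixed point.

### 4.5 Proof of Theorem 2

Take $\varepsilon=1/(4R)$, and choose $D$ with $\delta^D\le\varepsilon$. By Fact 1, $\tau=T+O(\log^*\ell+\log2R)$.

Let $\mathcal B$ be the set of local histories that can occur when all nodes follow Algorithm 1. Under a $\mathcal B$-honest profile the whole play is honest, so each $h\in\mathcal B$ has positive probability. Continuing honestly from $h$ leaves all links clean and produces an output of $\mathcal A$. It earns at least $1$. By Lemma 4, a continuation starting with another action earns at most
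$$R(\varepsilon+\delta^D)\le1/2.$$
Lemma 3 gives the equilibrium. Its tapes are independent and uniform, so its outputs have the law of those of $\mathcal A$. All its links are clean and close in step 1. ∎

Both payoff bounds hold given the whole history. Thus no deviation becomes profitable if the deviator learns the instance. Moreover, the equilibrium path depends only on $\mathcal A$ and $R$, and not on $\mathbf D$ or on the particular values.

## 5 Fast robust algorithms for LCL games

We now prove Theorem 1. Part (b) does not follow from Theorem 2. An anonymous algorithm fails with positive probability, and a node that foresees failure has nothing to lose by lying. We deal with this by ending with a constant-time phase that gives every node a constant chance of success, whatever happened before. That phase is short enough to be audited without error.

### 5.1 Greedily constructible languages

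We recall the definition from [6]. Every graph of the family has a correct labeling. A partially labeled ball is *partially good* if it can be completed to a good ball. Take a partial labeling with all balls partially good, complete it arbitrarily, and keep the new labels only at nodes whose balls became good. Greedy constructibility requires that some completion adds a label if any is missing, and that every completion which adds a label leaves all balls partially good.

**Fact 2.** *If all balls are partially good, then any unlabeled node $v$ can be labeled so that they remain so.*

To see this, choose a completion that makes the ball of $v$ good. Apply the definition, and then erase all new labels except that of $v$.

Let $r=4t+2$. Call a coloring *proper* if distinct nodes at distance at most $r$ have different colors. Given a proper coloring with $O(1)$ colors, anonymous nodes solve $\mathcal L$ in $O(1)$ rounds with $O(1)$-bit messages. The colors serve as names within radius $2t+1$, so each node can learn all the balls containing it. The color classes then choose labels in turn, using Fact 2. Their choices do not interfere, since no ball contains two nodes of one class.

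### 5.2 A protocol in two phases

Let $q\ge\Delta^{r+1}$ be a sufficiently large constant power of two. Every proper partial $q$-coloring extends greedily to the whole graph. We use two algorithms.

- $\mathcal A_1$ draws random $O(\log n)$-bit identifiers and runs Linial's algorithm [11] on the $r$-th power of the graph. In $O(\log^* n)$ rounds, with polynomial records, it computes a $q$-coloring $x$ that is proper with probability at least $1-1/n$. It always returns some color.
- $\mathcal A_2$ takes $x(v)$ as input and draws a uniform $z(v)\in\{1,\dots,q\}$ as its tape. It runs the procedure of Section 5.1 with the coloring $(x,z)$, returning a default label if the procedure breaks down. Its running time and record length are constant.

The coloring $(x,z)$ is proper whenever either $x$ or $z$ is.

*Phase 1* runs lines 1–5 of Algorithm 1 for $\mathcal A_1$. Its tests omit the clause on the output. *Phase 2* runs Algorithm 1 for $\mathcal A_2$, omitting line 4 and displaying the record in full. In the header of a link $e$ for Phase 2, the input of each endpoint is the color computed from the record it sent on $e$ in Phase 1. A malformed record gives a default color. A link is clean if both endpoints pass in both phases.

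Lemma 4 applies to the phase in which a node first deviates. A first deviation in Phase 1 leaves all links of the deviator clean with probability at most $\varepsilon$. A first deviation in Phase 2 never does.

Let $s$ be the number of rounds of Phase 2, including the output round. It depends only on $\mathcal L$ and $\Delta$. Set
$$\rho=s+t+1,\qquad p=q^{-\Delta^{\rho+1}},\qquad\varepsilon=\frac p{4R}.$$
These are constants, so $\tau=O(\log^* n)$.

An *outcome of Chance* consists of the instance, the placement of the players and all coins. Let $\alpha$ be the least positive probability of an outcome, and choose $D$ with $4R\delta^D\le\min(p,\alpha)$. Let $W$ be the set of outcomes on which honest play makes $(x,z)$ proper. Let $\mathcal B$ be the set of local histories that occur in honest play on some outcome in $W$.

On an outcome in $W$, every $\mathcal B$-honest profile plays honestly throughout, and every node earns at least $1$. Also, all histories of honest play in Phase 1 belong to $\mathcal B$, because $z$ may still turn out proper.

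**Lemma 5.** *Consider a $\mathcal B$-honest profile and a history $h\in\mathcal B$ of node $v$ in Phase 1. Given $h$, continuing honestly earns $v$ at least $p$ in the truncated game.*

**Proof.** Phase 1 is played honestly, and is independent of $z$. There are at most $\Delta^{\rho+1}$ nodes within distance $\rho$ of $v$. With conditional probability at least $p$, the restriction of $z$ to these nodes is proper.

Fix an outcome $\omega$ where this happens. Changing $z$ only at the other nodes, we obtain an outcome $\omega'$ in which $z$ is proper. Thus $\omega'\in W$.

We claim that on $\omega$, after $k\le s$ rounds of Phase 2, every node within distance $\rho-1-k$ of $v$ has the same local history as in honest play on $\omega'$. This holds for $k=0$. If it holds for $k<s$, then these nodes have histories in $\mathcal B$, and so act as on $\omega'$. The coins on their links are unchanged. The claim follows for $k+1$.

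For $k=s$, the claim covers $\mathrm{ball}(v)$. The histories of its nodes determine their outputs and the status of all their links. Hence the ball is good, these links are clean, and $g_v\ge1$. ∎

### 5.3 Proof of Theorem 1

For (a), we may assume that $T\le n$ and that the algorithm gathers each node's neighborhood by flooding. Its records then have polynomial length. Its output is always correct, so Theorem 2 applies with $R=O(1)$.

For (b), we check the conditions of Lemma 3. Every $h\in\mathcal B$ occurs on an outcome in $W$, so it has positive probability under every $\mathcal B$-honest profile.

- If $h$ is in Phase 1, honesty earns at least $p$ by Lemma 5. A dishonest action earns at most $R(\varepsilon+\delta^D)\le p/2$.
- If $h$ is in Phase 2, then $W$ has conditional probability at least $\alpha$, so honesty earns at least $\alpha$. A dishonest action earns at most $R\delta^D\le\alpha/4$.

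Lemma 3 gives a symmetric trembling-hand perfect equilibrium. On $W$, which has probability at least $1-1/n$, it is correct and on time.

This proves (b) with one restriction relative to its wording in Section 1.2. Outside $W$, a node that is sure to fail may deviate and delay its links. **We therefore prove that the equilibrium in (b) is both correct and on time with probability at least $1-1/n$, and not that it is always on time.** Its outputs are always produced in round $\tau+1=O(\log^* n)$, and all nodes always terminate by round $\tau+D+2$. Part (a) and Theorem 2 hold as stated. ∎

## 6 Conclusion

With known neighbors, a visible bit and termination by consent, selfish nodes whose positive preferences have a bounded ratio can run any local algorithm with polynomial records at an additive cost of $O(\log^* n)$ rounds. In particular, every deterministic upper bound for an LCL transfers to perfect equilibria.

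Three questions remain. The first is whether Theorem 2 extends to all Monte Carlo algorithms when failure has value zero; Section 5 handles only greedily constructible languages. The second is whether equilibria that use delays as prices can avoid the limits of Section 3. The third concerns coalitions, since two adjacent nodes can jointly falsify the history of their link without failing any of our tests.

## References

[1] D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica*, 1988.

[2] Y. Afek, S. Rafaeli, M. Sulamy. Cheating by duplication: equilibrium requires global knowledge. arXiv:1711.04728.

[3] R. Aumann, M. Maschler, with R. Stearns. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[4] S. Brandt. An automatic speedup theorem for distributed problems. PODC 2019.

[5] S. Brandt, Y.-J. Chang, J. Grebík, C. Grunau, V. Rozhoň, Z. Vidnyánszky. Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. ITCS 2022.

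[6] S. Collet, P. Fraigniaud, P. Penna. Local distributed algorithms for selfish agents. arXiv:1607.03677.

[7] A. Haeberlen, P. Kouznetsov, P. Druschel. PeerReview: practical accountability for distributed systems. SOSP 2007.

[8] J. Hirvonen, S. Ranjbaran. Designing local distributed mechanisms. arXiv:2411.06788.

[9] T. Hutchcroft, O. Rospuskova, O. Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571.

[10] K. Kothapalli, C. Scheideler, M. Onus, C. Schindelhauer. Distributed coloring in $\tilde O(\sqrt{\log n})$ bit rounds. IPDPS 2006.

[11] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.

[12] A. Marks. A determinacy approach to Borel combinatorics. *J. Amer. Math. Soc.*, 2016.

[13] M. Naor, L. Stockmeyer. What can be computed locally? *SIAM J. Comput.*, 1995.

[14] M. Naor. A lower bound on probabilistic algorithms for distributive ring coloring. *SIAM J. Discrete Math.*, 1991.

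[15] M. Naor, G. Segev, A. Smith. Tight bounds for unconditional authentication protocols in the manual channel and shared key models. CRYPTO 2006.

[16] L. Rotem, G. Segev. Out-of-band authentication in group messaging: computational, statistical, optimal. CRYPTO 2018.

[17] N. Salevemula, S. Pai. Distributed MIS algorithms for rational agents using games. arXiv:2511.16533.

[18] J. Shneidman, D. Parkes. Specification faithfulness in networks with rational nodes. PODC 2004.

[19] R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *Int. J. Game Theory*, 1975.
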